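# The range of multivariate L-moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The L-moments of degree 2 of a random vector, computed from its optimal transport quantile on the cube, form a matrix $\Lambda$ which need be neither symmetric nor positive. We ask which matrices occur. In every dimension, $\Lambda$ agrees off the diagonal with a sum $S+R$, where $S$ is positive semidefinite, $S_{ii}\le\frac32\Lambda_{ii}$ and $|R_{ij}|\le\Lambda_{ii}$. Both constants are optimal, and the range is described by a semidefinite program up to a factor $5/3$ on the diagonal. In dimension 2 we find the range exactly. Its closure is generated by two-point laws, which is no longer true in dimension 3. We also obtain the optimal bound 1 for all L-moment ratios, and a dimension-free contraction principle for linear images of the cube.

## 1 Motivations and notations

The L-moments $\lambda_r$ of a real random variable cannot take arbitrary values. Hosking [8] showed that the ratios $\tau_r=\lambda_r/\lambda_2$ of a non-degenerate law satisfy $|\tau_r|<1$ for $r\ge3$, and that $\tau_4\ge(5\tau_3^2-1)/4$. Such constraints provide the scale on which L-moments are read. They also tell when a set of L-moment equations can have a solution.

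Decurninge [4] defined multivariate L-moments through transport. We recall the definition after the change of variable $u=2t-1$. Let $U$ be uniform on $C=[-1,1]^d$, and let $X$ be a random vector with finite expectation. A *quantile* of $X$ is a map $Q:C\to\mathbb R^d$ such that $Q(U)$ has the law of $X$. If $p_n$ is the Legendre polynomial of degree $n$, with $p_n(1)=1$, the L-moment of index $\alpha=(i_1,\dots,i_d)$ is
$$\lambda_\alpha=\mathbb E[Q(U)L_\alpha(U)]\in\mathbb R^d,\qquad L_\alpha(u)=\prod_{k=1}^d p_{i_k-1}(u_k).$$
Its degree is $1+\sum_k(i_k-1)$. By the theorem of Brenier and McCann [2, 9], exactly one quantile, up to null sets, is the gradient of a convex function $\varphi$. For this *monotone quantile*, the L-moments of degree 2 form the matrix
$$\Lambda(\varphi)=\mathbb E[\nabla\varphi(U)\,U^T].\tag{1.1}$$

This matrix stands in for the covariance when only a first moment exists. The covariance matrices are the positive semidefinite matrices. So are the Hermite L-moment matrices of [4], which are Gaussian averages of the Hessian of a convex function. We ask the same question for (1.1): **which matrices are L-moment matrices?**

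Serfling and Xiao [10] proved that their L-correlations lie in $[-1,1]$. In [4, Section 2.2] all multivariate ratios are bounded by 2, with the remark that this bound can probably be improved. Later work on transport quantiles, such as [3, 6], deals with depth, ranks and estimation. The analogous question has been studied for Spearman's matrices [11], but we have not found it raised for (1.1). Our answers are the following.

- Every ratio is bounded by 1, whatever the transport, and this is optimal (Theorem 1).
- Up to a factor $5/3$ on the diagonal, the L-moment matrices are the sums of a positive semidefinite matrix and a matrix produced by outliers (Theorem 2). The bound on each of the two parts is the best possible (Theorem 3).
- In the plane, the L-moment matrices are exactly those of samples of size two, possibly increased by a matrix with strictly diagonally dominant rows (Theorem 4).
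- From dimension 3 on, two-point laws do not generate the range (Theorem 5). We do not give an exact description in these dimensions.

The splitting in Theorem 2 resembles the splitting of a Bernoulli process into a Gaussian part and an $\ell_1$ part, due to Bednorz and Latała [1]. We do not use their theorem. In Section 5.2 we obtain one of its consequences with a small explicit constant.

Throughout, $d\ge2$. A *potential* is a convex function on the interior of $C$ with integrable gradient. Subscripts on a potential denote partial derivatives. We write $Y\le_{cx}Z$ if $\mathbb Ef(Y)\le\mathbb Ef(Z)$ for all convex $f$. We put $\langle A,B\rangle=\sum A_{ij}B_{ij}$ and $\mathbf 1=(1,\dots,1)^T$. Finally, let $w(u)=(1-u^2)/2$. Since $w'=-u$ and $(uw)'=-p_2$, integration by parts gives
$$\mathbb E[U_1g(U_1)]=\mathbb E[w(U_1)g'(U_1)],\qquad \mathbb E[p_2(U_1)g(U_1)]=\mathbb E[U_1w(U_1)g'(U_1)].\tag{1.2}$$

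## 2 First examples and L-moments ratios

### 2.1 Examples of L-moment matrices

**Definition 1.** We denote by $\mathcal L_d$ the set of the matrices (1.1), and by $\mathcal S_d$ the cone of symmetric positive semidefinite matrices. The cone of *outlier matrices* is
$$\mathcal R_d=\{R:\ |R_{ij}|\le R_{ii}\text{ for all }i\ne j\}.$$
Its interior $\mathcal R_d^\circ$ is defined by the strict inequalities.

Since $\Lambda$ is linear in $\varphi$, the set $\mathcal L_d$ is a convex cone. All three cones are invariant under conjugation by the symmetries of the cube.

**Example 1** (Linear quantiles). If $S\in\mathcal S_d$ and $\varphi(u)=\frac32u^TSu$, then $\Lambda(\varphi)=S$.

**Example 2** (Two-point laws). Up to an affine function, which does not affect $\Lambda$, the potential of a law with two atoms is $(\theta\cdot u-s)_+$ with $s\ge0$. Its matrix is
$$\theta z^T,\qquad z=z(\theta,s)=\mathbb E[U\,1_{\{\theta\cdot U>s\}}].\tag{2.1}$$

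**Example 3** (Samples of size two). Two atoms of equal mass correspond to the potential $|\theta\cdot u|$. Suppose that $\theta=(1,m)$, where $m\in\mathbb R^{d-1}$ and $\sum|m_j|\le1$. For $|y|\le1$ we have $\mathbb E\,\mathrm{sgn}(U_1+y)=y$ and $\mathbb E[U_1\mathrm{sgn}(U_1+y)]=w(y)$. Hence
$$\Gamma(m):=\Lambda(6|\theta\cdot u|)=\begin{pmatrix}1\\ m\end{pmatrix}\begin{pmatrix}3-|m|^2&2m^T\end{pmatrix}.\tag{2.2}$$

**Example 4** (Outliers). Let $\sigma$ be a vertex of $C$, and let $\theta_j\sigma_j>0$ for all $j$. As $s$ increases to $\theta\cdot\sigma$, the cap $\{\theta\cdot u>s\}$ shrinks to $\sigma$. Dividing (2.1) by the probability of the cap shows that $\theta\sigma^T\in\overline{\mathcal L_d}$. This is the limiting matrix of a very rare and very distant atom.

**Proposition 1.** *We have $\mathcal S_d+\mathcal R_d\subset\overline{\mathcal L_d}$ and $\overline{\mathcal L_d}+\mathcal R_d^\circ\subset\mathcal L_d$. Every potential is a limit in $W^{1,1}(C)$ of potentials that are smooth near $C$.*

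*Proof.* Let $(e_i)$ be the canonical basis. Letting $\theta\to e_i$ in Example 4 gives $e_i\sigma^T\in\overline{\mathcal L_d}$ whenever $\sigma_i=1$. These matrices generate $\mathcal R_d$, so the first inclusion follows from Example 1. The second holds because a convex set contains the interior of its closure. For the last assertion, replace $\varphi(u)$ by $\varphi(ru)$ with $r\uparrow1$, and mollify. ∎

### 2.2 L-moments ratios

The ratios of [4] are the quotients $(\lambda_\alpha)_i/\lambda_2(X_i)$. Here $\lambda_2(X_i)=\int F_i(1-F_i)\,dx$, and $F_i$ is the distribution function of $X_i$.

**Lemma 1.** *If $\alpha\ne(1,\dots,1)$, then $\pm L_\alpha(U)\le_{cx}U_1$.*

*Proof.* We use the fact that $cY\le_{cx}Y$ when $Y$ is symmetric and $|c|\le1$.

Let $\xi$ be uniform on the unit sphere of $\mathbb R^3$, so that $\xi_1$ is uniform on $[-1,1]$. Write $\xi_1+\mathrm i\xi_2=re^{\mathrm i\omega}$. The angle $\omega$ is uniform and independent of $r\le1$. Laplace's formula
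$$p_n(x)=\frac1\pi\int_0^\pi\big(x+\mathrm i\sqrt{1-x^2}\cos\phi\big)^n\,d\phi$$
says that $p_n(\xi_1)=\mathbb E[r^n\cos n\omega\mid\xi_1]$. Thus, for $n\ge1$,
$$p_n(\xi_1)\le_{cx}r^n\cos n\omega\overset d=r^n\cos\omega\le_{cx}r\cos\omega=\xi_1 .$$

Now choose $k$ with $n=i_k-1\ge1$. Conditionally on the other coordinates, $\pm L_\alpha(U)=c\,p_n(U_k)$ with $|c|\le1$, and $c\,p_n(U_k)\le_{cx}cU_k\le_{cx}U_k$. ∎

**Theorem 1.** *For every quantile, every $\alpha\ne(1,\dots,1)$ and every $i$,*
$$|(\lambda_\alpha)_i|\le\lambda_2(X_i).$$
*For each $\alpha$ and $i$ the constant 1 is optimal, even among monotone quantiles.*

*Proof.* Let $W=\pm L_\alpha(U)$. Let $A$ be an event of probability $q$, and put $t=1-2q$. By Lemma 1,
$$\mathbb E[W1_A]\le tq+\mathbb E(W-t)_+\le tq+\frac{(1-t)^2}4=q(1-q).$$
As $W$ is bounded and centered,
$$\mathbb E[Q_i(U)W]=\int_{\mathbb R}\mathbb E[W1_{\{Q_i(U)>x\}}]\,dx\le\int_{\mathbb R}F_i(1-F_i)\,dx .$$

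For the potential $(\mathbf 1\cdot u-s)_+$, the ratio tends to $L_\alpha(\mathbf 1)=1$ as $s\uparrow d$. ∎

**Remark 1.** Theorem 1 applies to the Rosenblatt quantile. It therefore covers the L-comoments of [10] of every order, for continuous margins.

## 3 The matrix of degree 2 in any dimension

### 3.1 A positive part and an outlier part

By (1.2), $\Lambda_{ij}=\mathbb E[\varphi_{ij}\,w(U_j)]$ for smooth $\varphi$. The Hessian is positive, but the weight acts on one side only. We insert the missing weight on the other side. The error then involves only the diagonal of the Hessian.

**Theorem 2.** *(i) For every $\Lambda\in\mathcal L_d$ there exist $S\in\mathcal S_d$ and $\rho_1,\dots,\rho_d\in[0,1]$ such that*
$$S_{ii}\le\tfrac32(1-\rho_i^2)\Lambda_{ii},\qquad|\Lambda_{ij}-S_{ij}|\le\rho_i\Lambda_{ii}\quad(j\ne i).\tag{3.1}$$
*In particular,*
$$S_{ii}+\max_{j\ne i}|\Lambda_{ij}-S_{ij}|\le\tfrac53\Lambda_{ii}\quad\text{for all }i.\tag{3.2}$$

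*(ii) Conversely, a matrix $\Lambda$ belongs to $\mathcal L_d$ as soon as some $S\in\mathcal S_d$ satisfies*
$$S_{ii}+\max_{j\ne i}|\Lambda_{ij}-S_{ij}|<\Lambda_{ii}\quad\text{for all }i.$$

*Proof.* In (ii) we have $\Lambda-S\in\mathcal R_d^\circ$, and Proposition 1 applies.

The matrices $\Lambda$ which satisfy the conclusion of (i) form a closed set, because $S$ and $\rho$ stay bounded when $\Lambda$ does. We may thus assume that $\varphi$ is smooth. Put
$$S_{ij}=3\,\mathbb E[\varphi_{ij}(U)\,w(U_i)\,w(U_j)].$$
This is an average of matrices congruent to the Hessian, so $S\in\mathcal S_d$.

Let $j\ne i$. The first identity of (1.2), in the variable $U_j$, gives $S_{ij}=3\mathbb E[\varphi_i\,w(U_i)U_j]$. Now $1-3w=p_2$. The second identity, in the variable $U_i$, therefore gives
$$\Lambda_{ij}-S_{ij}=\mathbb E[\varphi_i\,p_2(U_i)U_j]=\mathbb E[\varphi_{ii}\,w(U_i)\,U_iU_j].\tag{3.3}$$

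The function $\varphi_{ii}w(u_i)$ is nonnegative and has mean $\Lambda_{ii}$. If $\Lambda_{ii}=0$, it vanishes and (3.1) is trivial for this $i$. Otherwise, let $\mathbb E_i$ be the expectation under the density $\varphi_{ii}w(u_i)/\Lambda_{ii}$ relative to the uniform law, and put $\rho_i=\mathbb E_i|U_i|$. By (3.3), $|\Lambda_{ij}-S_{ij}|\le\rho_i\Lambda_{ii}$. By Jensen's inequality,
$$S_{ii}=\tfrac32\Lambda_{ii}\,\mathbb E_i[1-U_i^2]\le\tfrac32(1-\rho_i^2)\Lambda_{ii}.$$
Finally, the maximum of $\frac32(1-\rho^2)+\rho$ is $\frac53$. ∎

**Remark 2.** The matrix $S$ is a combination of L-moments of degrees 2 and 4:
$$S_{ij}=\mathbb E[Q_i(U)(1-p_2(U_i))U_j]\quad(j\neq i),\qquad S_{ii}=\tfrac65\,\mathbb E[Q_i(U)(p_1-p_3)(U_i)].$$
These expressions are continuous in $Q\in L^1$. They attach a symmetric positive semidefinite scatter matrix to every law with a finite mean, and in particular to every sample.

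### 3.2 Optimality of the constants

Neither part of the decomposition can be made smaller, however large the other is allowed to be.

**Theorem 3.** *Let $\kappa_1,\kappa_2\ge0$. The following statement holds if and only if $\kappa_1\ge\frac32$ and $\kappa_2\ge1$: for every $d$ and every $\Lambda\in\mathcal L_d$, there is $S\in\mathcal S_d$ with*
$$S_{ii}\le\kappa_1\Lambda_{ii},\qquad|\Lambda_{ij}-S_{ij}|\le\kappa_2\Lambda_{ii}\quad(j\ne i).$$

*Proof.* Sufficiency is contained in (3.1). Suppose now that the statement holds.

Let $\Lambda$ have entries $1+\epsilon$ on the diagonal and $-1$ elsewhere. Then $\Lambda\in\mathcal R_d^\circ\subset\mathcal L_d$, and
$$0\le\mathbf 1^TS\mathbf 1\le d\kappa_1(1+\epsilon)+d(d-1)\big(\kappa_2(1+\epsilon)-1\big).$$
Letting $d\to\infty$ and then $\epsilon\to0$ gives $\kappa_2\ge1$.

For $\kappa_1$ we use coordinates with very different scales. For small $\epsilon>0$, let
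$$\varphi(u)=\sum_{k=1}^{d-1}6\epsilon^{2k}\Big|u_k-\frac3{2(d-k)}\sum_{j>k}\epsilon^{j-k}u_j\Big|,\qquad M_{ij}=\epsilon^{-i-j}\Lambda_{ij}(\varphi).$$
Put $n=d-k$ and let $\epsilon\to0$. By (2.2), the contribution of the $k$-th term to $M$ tends to:

- $3$ at position $(k,k)$;
- $-\frac9{2n}$ at the positions $(i,k)$ with $i>k$;
- $\frac9{2n^2}$ at the positions $(i,j)$ with $i,j>k$.

It vanishes in the rows and columns of index less than $k$. Its limiting contribution to $\sum_iM_{ii}$ is therefore $3+\frac9{2n}$, and its limiting contribution to $2\sum_{i>j}M_{ij}$ is $-\frac92-\frac9{2n}$.

For $i>j$ we have $|\Lambda_{ij}-S_{ij}|\le\kappa_2\Lambda_{ii}=O(\epsilon^{2i})=o(\epsilon^{i+j})$. Evaluate the quadratic form $S$ at the vector $(\epsilon^{-i})_i$, using its lower triangle. In the limit,
$$0\le\sum_{n=1}^{d-1}\Big[\kappa_1\Big(3+\frac9{2n}\Big)-\frac92-\frac9{2n}\Big].$$
Dividing by $d$ and letting $d\to\infty$ gives $\kappa_1\ge\frac32$. ∎

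**Remark 3.** It follows that the best dimension-free constant in the combined bound (3.2) lies between $3/2$ and $5/3$. We have not determined it.

## 4 The bivariate case

In this section $d=2$. We denote by $\mathcal G=\{\Lambda(|\theta\cdot u|):\theta\in\mathbb R^2\}$ the set of L-moment matrices of samples of size two. Up to the symmetries of the square, its elements are the nonnegative multiples of
$$\Gamma(m)=\begin{pmatrix}3-m^2&2m\\3m-m^3&2m^2\end{pmatrix},\qquad0\le m\le1.$$

### 4.1 Reduction to two-point laws

A two-point law corresponds to a *chord*, that is, a line $\{\theta\cdot u=s\}$ which meets the open square. Let $f$ be the density of $\theta\cdot U$, and let $t_i$ be the mean of $w(u_i)$ along the chord. By (1.2),
$$z(\theta,s)=f(s)\,(\theta_1t_1,\ \theta_2t_2)^T.\tag{4.1}$$

By symmetry and scaling, take $\theta=(1,m)$ with $0\le m\le1$ and $s\ge0$. If $s\le1-m$, the chord joins two opposite sides, and
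$$t_1=\tfrac12\big(1-s^2-\tfrac{m^2}3\big),\qquad t_2=\tfrac13.\tag{4.2}$$
Otherwise it joins $(1,1-\beta)$ to $(1-m\beta,1)$ for some $0<\beta<2$, and
$$t_1=\tfrac{m\beta}2-\tfrac{m^2\beta^2}6,\qquad t_2=\tfrac\beta2-\tfrac{\beta^2}6.\tag{4.3}$$
The two formulas agree at $s=1-m$, $\beta=2$.

**Lemma 2.** *For such a chord, $\theta z^T=a\,\Gamma(m)+b\,\theta\mathbf 1^T$ with $a>0$ and $b\ge0$. If $m\in\{0,1\}$, we can take $b=0$.*

*Proof.* If $m=0$ or $m=1$, then $z$ is a positive multiple of $(3-m^2,2m)^T$.

Let $0<m<1$. The slope $z_2/z_1$ equals $2m/(3-m^2-3s^2)$ in case (4.2), and $(3-\beta)/(3-m\beta)$ in case (4.3). It increases with $s$ and stays in $[2m/(3-m^2),1)$. Thus $z=a(3-m^2,2m)^T+b\mathbf 1$ with $a>0$ and $b\ge0$. ∎

The next lemma replaces a potential by the convex envelope of its boundary values. The idea of reducing a planar problem in this way to functions with a single crease comes from the stability theory of toric surfaces; see Donaldson [5] and Wang and Zhou [12].

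**Lemma 3.** *For every potential $\varphi$ there are potentials $\psi_k$, each equal to an affine function plus finitely many two-point potentials, such that*
$$\Lambda(\varphi)=\Lambda(\psi_k)+\mathbb E|\psi_k(U)-\varphi(U)|\;I+o(1).\tag{4.4}$$
*If $\varphi$ is Lipschitz, we can also require $\psi_k\ge\min_{\partial C}\varphi$.*

*Proof.* By Proposition 1 and a diagonal argument, it suffices to treat Lipschitz $\varphi$. Let $E_k\subset\partial C$ be finite sets which contain the vertices and whose mesh tends to 0. Let $\psi_k$ be the largest convex function on $C$ that is at most $\varphi$ on $E_k$. Then $\psi_k\ge\varphi$ and $\psi_k\ge\min_{\partial C}\varphi$. On $\partial C$ the function $\psi_k$ is the linear interpolant of $\varphi$, so it converges uniformly to $\varphi$ there.

The domains of linearity of $\psi_k$ are polygons with vertices in $E_k$. Each interior edge is therefore a full chord, across which the gradient has a constant jump. Subtracting the two-point potentials with the same jumps leaves an affine function.

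If $\mathbf n$ is the outer normal, the divergence theorem gives
$$\Lambda(\psi)=\frac14\int_{\partial C}\psi\,\mathbf n\,u^T-\mathbb E[\psi(U)]\,I.$$
Applying this to $\varphi$ and to $\psi_k$ proves (4.4). ∎

### 4.2 The exact range

**Theorem 4.** *We have*
$$\mathcal L_2=\mathcal G\cup(\mathcal G+\mathcal R_2^\circ),\qquad\overline{\mathcal L_2}=\mathcal G+\mathcal R_2 .$$
*A law whose matrix lies on the boundary of $\mathcal L_2$ is supported on a line.*

No convex hull is taken in this statement: a single sample of size two always suffices.

*Proof.* **Step 1: generators.** Let $\mathcal C$ be the convex cone generated by $\mathcal G\cup\mathcal R_2$. It is closed, since it is generated by a compact set of matrices of trace 1. By Lemma 2 it contains the matrices of all two-point laws. As $I\in\mathcal R_2$, Lemma 3 gives $\mathcal L_2\subset\mathcal C$. With Proposition 1, we obtain $\mathcal C=\overline{\mathcal L_2}$.

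**Step 2: supporting functionals.** Let $B\ne0$ satisfy $\langle B,\cdot\rangle\ge0$ on $\mathcal C$. Then $\mathrm{tr}B>0$, because $I$ is an interior point. Testing on $\mathcal S_2$ shows that $B+B^T\in\mathcal S_2$. Testing on $\mathcal R_2$ shows that $B\mathbf 1$ has nonnegative entries.

Call a potential, or the corresponding chord, *tight* if $\langle B,\Lambda(\varphi)\rangle=0$. Pairing (4.4) with $B$ gives two nonnegative terms. Hence, for tight $\varphi$,
$$\psi_k\to\varphi\ \text{ in }L^1,\qquad\langle B,\Lambda(\psi_k)\rangle\to0.\tag{4.5}$$

*At most one chord through the origin is tight.* Otherwise $\varphi=|\theta\cdot u|+|\theta'\cdot u|$ would be tight for some independent $\theta,\theta'$. But then $\psi_k\ge\min_{\partial C}\varphi>0=\varphi(0)$, which contradicts (4.5).

*All tight chords are parallel, and their matrices lie on one ray of $\mathcal G$.* Normalize a tight chord as in Lemma 2, conjugating $B$ accordingly. Since $a>0$, the parallel chord through the origin is tight. It remains to exclude $b>0$.

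In that case $0<m<1$, and $\theta^TB$ vanishes on the independent vectors $(3-m^2,2m)^T$ and $\mathbf 1$. So $B^T\theta=0$. Since $\theta$ has positive entries, $\theta^TB\mathbf 1=0$ also forces $B\mathbf 1=0$. Then $\mathbf 1^T(B+B^T)\mathbf 1=0$, so $(B+B^T)\mathbf 1=0$ and $B^T\mathbf 1=0$. As $\theta$ and $\mathbf 1$ are independent, $B=0$, a contradiction.

**Step 3: closure and interior.** A boundary point of $\mathcal C$ is annihilated by some $B$ as in Step 2. It is a finite sum of generators, and $B$ annihilates each of them. The generators taken from $\mathcal G$ thus lie on one ray, and the point belongs to $\mathcal G+\mathcal R_2$.

The trace is nonnegative on $\mathcal C$, so every interior point is a boundary point plus $tI$ for some $t>0$. It therefore belongs to $\mathcal G+\mathcal R_2^\circ$. Conversely, $\mathcal G+\mathcal R_2^\circ\subset\mathcal L_2$ by Proposition 1.

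**Step 4: attained boundary points.** Suppose that $\Lambda(\varphi)\in\partial\mathcal C$, so that $\varphi$ is tight for some $B$. Up to an affine function, write
$$\psi_k(u)=\int(\theta\cdot u-s)_+\,d\mu_k(\theta,s),\qquad|\theta|=1,$$
where $\mu_k$ is a positive measure on the locally compact space of chords. On this space $\theta\cdot z$ is continuous and positive, and $\int\theta\cdot z\,d\mu_k=\mathrm{tr}\Lambda(\psi_k)$ is bounded. A subsequence of $(\mu_k)$ therefore converges vaguely to a measure $\mu$. The function $\theta^TBz$ is continuous and nonnegative, so (4.5) shows that $\mu$ is carried by tight chords.

Let $\chi$ be smooth with compact support in the open square. Then
$$\int\psi_k\,\nabla^2\chi\,du=\int\theta\theta^T\Big(\int_{\{\theta\cdot u=s\}}\chi\Big)\,d\mu_k,$$
and the integrand on the right is continuous with compact support. By (4.5), the same identity holds for $\varphi$ and $\mu$.

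The tight chords share one normal $\theta$. It follows that $\varphi(u)=g(\theta\cdot u)$ up to an affine function, with $g''=\mu$. The law is thus supported on a line. Moreover $\Lambda(\varphi)=\int\theta z^T\,d\mu$, which belongs to $\mathcal G$ by Step 2. ∎

### 4.3 Explicit inequalities

Every matrix of $\mathcal R_2$ belongs to $\overline{\mathcal L_2}$. For any other matrix, a symmetry of the square reduces us to the case $\delta:=\Lambda_{21}-\Lambda_{22}>0$.

**Corollary 1.** *Let $\delta>0$ and $h(m)=\frac{(3-m)(1+m)}{(3+m)(1-m)}$. Then $\Lambda\in\overline{\mathcal L_2}$ if and only if some $m\in(0,1)$ satisfies*
$$\Lambda_{11}-\Lambda_{12}\ge\frac\delta m,\qquad\Lambda_{11}+\Lambda_{12}\ge\frac{\delta\,h(m)}m,\qquad\Lambda_{22}+\Lambda_{21}\ge\delta\,h(m).$$

*Proof.* The cone $\mathcal R_2$ is defined by the nonnegativity of the four forms $R_{11}\pm R_{12}$ and $R_{22}\pm R_{21}$. On $\Gamma(m)$ these forms take the values $q_\pm=(3\mp m)(1\pm m)$ and $\pm mq_\pm$.

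The only elements of $\mathcal G$ on which $R_{22}-R_{21}$ is negative are the $t\Gamma(m)$ with $t>0$ and $0<m<1$. For $\Lambda-t\Gamma(m)$ to lie in $\mathcal R_2$, this form requires $t\ge\delta/(mq_-)$. The other three forms bound $t$ from above, and they give the stated inequalities. ∎

The following inequality takes the place of the Cauchy–Schwarz inequality for covariances.

**Corollary 2.** *In every dimension, and for $i\ne j$,*
$$|\Lambda_{ij}|\le\Lambda_{ii}+(2^{2/3}-2^{1/3})\,\Lambda_{jj}.$$
*Equality holds for a sample of two distinct points.*

*Proof.* Averaging a smooth potential over the other coordinates shows that the $2\times2$ principal submatrices of $\Lambda$ lie in $\overline{\mathcal L_2}$. So let $d=2$ and $(i,j)=(2,1)$. By Theorem 4 and symmetry, only the matrices $\Gamma(m)$ with $0<m<1$ need to be checked. For them,
$$\frac{\Lambda_{21}-\Lambda_{22}}{\Lambda_{11}}=m-\frac{2m^2}{3-m^2}.$$
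This concave function is maximal when $(3-m^2)^2=12m$, that is, when $(m-3)\big((m+1)^3-4\big)=0$. Its value at $m=2^{2/3}-1$ is $2^{2/3}-2^{1/3}$. ∎

## 5 Some extensions

### 5.1 Two-point laws in higher dimension

In dimension 1, every quantile is a superposition of two-point quantiles. Theorem 4 shows that in dimension 2 the two-point laws still account for all L-moment matrices. This is the last dimension in which they do.

**Theorem 5.** *For $d\ge3$, some matrix of $\mathcal L_d$ lies outside the closed convex cone generated by the matrices of two-point laws.*

The proof exhibits a separating matrix and is given in the Appendix. It is well known that one-dimensional projections do not decide the convex order between arbitrary laws; see [7] for a recent account. Theorem 5 is a statement of this kind inside the finite-dimensional family of inequalities $\mathbb E[\nabla\varphi(U)\cdot BU]\ge0$.

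### 5.2 Linear images of the cube

For a $d\times n$ matrix $A$, let $N(A)$ be the larger of its Euclidean operator norm and its largest absolute row sum.

**Theorem 6.** *Let $U$ and $V$ be uniform on $[-1,1]^n$ and $[-1,1]^d$. The least $c\ge0$ such that $AU\le_{cx}cV$ satisfies*
$$N(A)\le c\le(9/4)^{9/10}N(A)\le 2.08\,N(A).$$

*Proof.* The lower bound follows by testing with the functions $(|x_i|-c)_+$ and $(\theta\cdot x)^2$.

For the upper bound, let $N(A)=1$ and take $U,V$ independent. Let $f$ be smooth and convex, and put $F(a,b)=\mathbb Ef(aV+bAU)$. For $a,b>0$, apply Theorem 2 in dimension $d+n$ to $\varphi(v,u)=f(av+bAu)$. The blocks of $\Lambda$ satisfy
$$\mathrm{tr}\Lambda_{VV}=aF_a,\qquad\mathrm{tr}\Lambda_{UU}=bF_b,\qquad\langle A,\Lambda_{VU}\rangle=aF_b .$$
In particular $F_a,F_b\ge0$.

Let $\rho$ be the mean of $\rho_1,\dots,\rho_d$ with weights $\Lambda_{ii}$, or 0 if these weights all vanish. The bound on the row sums gives $\langle A,\Lambda_{VU}-S_{VU}\rangle\le\rho\,aF_a$. The bound on the operator norm, the positivity of $S$ and Jensen's inequality give
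$$\langle A,S_{VU}\rangle\le\sqrt{\mathrm{tr}S_{VV}\,\mathrm{tr}S_{UU}}\le\tfrac32\sqrt{1-\rho^2}\,\sqrt{abF_aF_b}.$$
Adding the two bounds and using the Cauchy–Schwarz inequality, we get
$$F_b^2\le F_a^2+\frac{9b}{4a}F_aF_b .$$
Hence $F_b\le yF_a$, where $y>1$ is defined by $y-1/y=9b/(4a)$.

Let $c_0=(9/4)^{9/10}$, and consider the curve
$$a(y)=c_0\,y^{-4/5}\Big(\frac{5+4y^2}9\Big)^{-1/10},\qquad b(y)=\frac49\Big(y-\frac1y\Big)a(y),\qquad y\ge1.$$
It starts at $(c_0,0)$ and tends to $(0,1)$. Differentiation gives
$$b'=\frac{4(1+y^2)}{y^2(5+4y^2)}\,a>0,\qquad a'=-yb'.$$
Along the curve, $dF/dy=b'(F_b-yF_a)\le0$. Thus $\mathbb Ef(AU)\le\mathbb Ef(c_0V)$. The case of a general convex $f$ follows by mollification. ∎

**Remark 4.** Let $\varepsilon\in\mathbb R^n$ and $\varepsilon'\in\mathbb R^d$ be vectors of independent random signs. Since $\varepsilon/2\le_{cx}U$ and $V\le_{cx}\varepsilon'$, Theorem 6 gives $A\varepsilon\le_{cx}4.15\,N(A)\,\varepsilon'$. In particular, for every bounded $T\subset\mathbb R^d$,
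$$\mathbb E\sup_{t\in T}t\cdot A\varepsilon\le4.15\,N(A)\ \mathbb E\sup_{t\in T}t\cdot\varepsilon' .$$
With an unspecified universal constant, this last inequality follows from the theorem of Bednorz and Latała [1]. That theorem places $T$ in a sum $T_1+T_2$, where the $\ell_1$ radius of $T_1$ and the Gaussian width of $T_2$ are both at most a universal multiple of the expectation on the right. We do not claim that the constants 2.08 and 4.15 are optimal.

## References

[1] W. Bednorz and R. Latała. On the boundedness of Bernoulli processes. *Ann. of Math.* 180 (2014), 1167–1203.

[2] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44 (1991), 375–417.

[3] V. Chernozhukov, A. Galichon, M. Hallin and M. Henry. Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* 45 (2017), 223–256.

[4] A. Decurninge. Multivariate quantiles and multivariate L-moments. arXiv:1409.6013, 2014.

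[5] S. K. Donaldson. Scalar curvature and stability of toric varieties. *J. Differential Geom.* 62 (2002), 289–349.

[6] P. Ghosal and B. Sen. Multivariate ranks and quantiles using optimal transport: consistency, rates and nonparametric testing. *Ann. Statist.* 50 (2022), 1012–1037.

[7] O. Guéant. Convex order beyond dimension one: projection tests, counterexamples and Gaussian mixtures. arXiv:2610.07404, 2026.

[8] J. R. M. Hosking. L-moments: analysis and estimation of distributions using linear combinations of order statistics. *J. Roy. Statist. Soc. B* 52 (1990), 105–124.

[9] R. J. McCann. Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80 (1995), 309–323.

[10] R. Serfling and P. Xiao. A contribution to multivariate L-moments: L-comoment matrices. *J. Multivariate Anal.* 98 (2007), 1765–1781.

[11] B. Wang, R. Wang and Y. Wang. Compatible matrices of Spearman's rank correlation. *Statist. Probab. Lett.* 151 (2019), 67–72.

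[12] X.-J. Wang and B. Zhou. On the existence and nonexistence of extremal metrics on toric Kähler manifolds. *Adv. Math.* 226 (2011), 4429–4455.

## A Proof of Theorem 5

It suffices to treat $d=3$. Indeed, conditioning on $U_4,\dots,U_d$ shows that the leading $3\times3$ block of a two-point matrix is an average of three-dimensional two-point matrices. Put
$$B'=\begin{pmatrix}1/2&2/5\\2/5&1/2\end{pmatrix},\qquad B_k=\begin{pmatrix}1/2&2/5&0\\2/5&1/2&0\\2k&2k&3k^2\end{pmatrix}.$$
There are three steps:

- we prove a quadratic inequality for the chords of the square;
- we deduce that $\langle B_k,\cdot\rangle\ge0$ on all two-point matrices when $k\ge6$;
- we find a potential with $\langle B_k,\Lambda(\varphi)\rangle<0$ for large $k$.

### A.1 An inequality for chords

In the notation of Section 4.1, we claim that every chord satisfies
$$(z_1+z_2)^2\le f(s)\,\theta^TB'z.\tag{A.1}$$
This inequality is invariant under scaling of $(\theta,s)$, under a change of sign of $\theta$ or of $s$, and under the exchange of the coordinates. We may therefore take $\theta=(1,\pm m)$ with $0\le m\le1$ and $s\ge0$. By (4.1), we must show that
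$$G_\pm:=t_1\big(\tfrac12-t_1\big)+m^2t_2\big(\tfrac12-t_2\big)\pm m\Big[\tfrac25(t_1+t_2)-2t_1t_2\Big]\ge0 .$$

Consider first (4.3), with $\beta\le2$. Then $0\le t_1,t_2\le\frac38$, so all three terms of $G_+$ are nonnegative. Put $v=t_1-mt_2=m(1-m)\beta^2/6$. Then
$$G_-=v\big(\tfrac12-\tfrac25m-v\big)+\tfrac1{10}m(1+m)t_2 .$$
This is nonnegative because $0\le v\le\frac23m(1-m)\le\frac12-\frac25m$.

In case (4.2), $t_2$ is constant and $G_\pm$ is concave in $t_1$. It is enough to check the two endpoints. The endpoint $s=1-m$ has just been treated. At $s=0$,
$$G_\pm=m^2\Big(\frac5{36}\pm\frac{2m}{45}-\frac{m^2}{36}\Big)\ge0 .$$

### A.2 Positivity on two-point laws

Let $\theta=(\theta',\theta_3)\in\mathbb R^3$ and $z(\theta,s)=(z',z_3)$. We may assume that $s\ge0$ and $\theta_3\ge0$. We have
$$\langle B_k,\theta z^T\rangle=\theta'^TB'z'+2k\theta_3(z_1+z_2)+3k^2\theta_3z_3 .\tag{A.2}$$
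If $\theta'=0$, then $z'=0$ and (A.2) is nonnegative.

Otherwise, let $f$ be the density of $\theta'\cdot(U_1,U_2)$. It is even and trapezoidal, hence concave on its support $[-M,M]$. Put $\bar f=\mathbb Ef(s-\theta_3U_3)$. Apply (A.1) conditionally on $U_3$, and then the Cauchy–Schwarz inequality. This gives
$$\theta'^TB'z'\ge0,\qquad(z_1+z_2)^2\le\bar f\ \theta'^TB'z'.\tag{A.3}$$
Let $H(u)=\mathbb P(\theta\cdot U>s\mid U_3=u)$. Then $H'(u)=\theta_3f(s-\theta_3u)$ and $z_3=\mathbb E[w(U_3)H'(U_3)]$.

*Case $s+\theta_3\le M$.* Here $H'$ is concave on $[-1,1]$. Since $1-3w=(w^2/2)''$, two integrations by parts give $\mathbb E[(1-3w(U_3))H'(U_3)]\le0$. This says that $3z_3\ge\theta_3\bar f$. So (A.2) is at least
$$\theta'^TB'z'+2k\theta_3(z_1+z_2)+k^2\theta_3^2\bar f,$$
which is nonnegative by (A.3).

*Case $s+\theta_3>M$.* Here $H(-1)=0$, so
$$q:=\mathbb P(\theta\cdot U>s)=\mathbb E[(1-U_3)H'(U_3)].$$
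The function $w(u)-\frac29(1-u)$ is negative on $[-1,-\frac59)$ and nonnegative on $[-\frac59,1]$. Its integral over $[-1,0]$ is zero. Moreover, $H'$ is nonnegative, and it is nondecreasing on $[-1,0]$. Hence $z_3\ge\frac29q$. As $|z_1+z_2|\le2q$, the expression (A.2) is at least $\theta_3q\,(\frac23k^2-4k)$, which is nonnegative for $k\ge6$.

### A.3 A potential outside the cone

For a smooth convex function $g$ on $\mathbb R^2$, let
$$\varphi^{(k)}(u)=g\Big(u_1-\frac{u_3}{2k},\ u_2-\frac{u_3}{2k}\Big).$$
Using $\Lambda_{ij}=\mathbb E[\varphi_{ij}w(U_j)]$ and $\mathbb Ew(U_3)=\frac13$, we find
$$\lim_{k\to\infty}\langle B_k,\Lambda(\varphi^{(k)})\rangle=J(g):=\mathbb E\Big[\frac{U_1^2}4g_{11}+\frac{U_2^2}4g_{22}+\frac{3(U_1^2+U_2^2)-1}{10}\,g_{12}\Big].$$

Consider the four-point potential $g(u)=\max(|u_1+u_2|+2\eta,\ |u_1-u_2|)$, where $0<\eta<1$. Its Hessian is a measure carried by one segment and four half-lines.

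On the segment $\{u_1+u_2=0,\ |u_1|\le\eta\}$, every entry of the Hessian equals $2\delta_0(u_1+u_2)$. This segment contributes $-\frac\eta{10}+\frac{11}{30}\eta^3$ to $J$.

The half-lines are parallel to the axes, at distance $\eta$ from them, and each has length $1-\eta$ inside the square. On each of them the only nonzero entry is the second derivative in the normal direction, which has linear density 2. Together they contribute $\frac12\eta^2(1-\eta)$. Thus
$$J(g)=-\frac\eta{10}+\frac{\eta^2}2-\frac{2\eta^3}{15},$$
which is negative for $\eta=\frac1{10}$.

The Hessian of $g$ gives no mass to the boundary of the square, so $J$ remains negative for a sufficiently fine mollification of $g$. For this smooth function and a large $k\ge6$, we have $\langle B_k,\Lambda(\varphi^{(k)})\rangle<0$. By Section A.2, the matrix $\Lambda(\varphi^{(k)})$ lies outside the closed convex cone generated by the two-point laws. ∎
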